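# On the Length Bias That Optimizers Add to Unbiased Policy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding et al. (2026) proved that a length-weighted group gradient estimator cannot be both unbiased (P1) and length-invariant (P2). We ask what violating P2 does to response length when length has no bearing on reward. With plain stochastic gradient ascent, it adds nothing to the expected step. With Adam, gradient clipping, signSGD or idealized Muon, it adds a systematic force on length. We determine this force in a long-response limit, for every batch size. It vanishes for all length distributions if and only if P2 holds, unless the group size is two or the accuracy $J$ is $1/2$. For the weights $L^{\alpha-1}$ and independent tokens, its sign is that of $(2\alpha-1)(2J-1)$. Dr. GRPO is therefore pushed toward longer responses on easy prompts and shorter ones on hard prompts, and GRPO the other way. We then give an advantage rule that keeps P1 and cancels the force for all these optimizers. It raises the variance by a factor below two, and we prove that its factor is optimal among rules that do not look at lengths.

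| Estimator | Hard prompt ($J<1/2$) | Easy prompt ($J>1/2$) | P1 |
|---|---|---|---|
| GRPO ($\alpha=0$) | longer | shorter | no |
| $\alpha=1/2$ | no force | no force | no |
| Dr. GRPO ($\alpha=1$) | shorter | longer | yes |
| Paired rule (Theorem 9) | no force | no force | yes |

*Table 1: Direction of the length force in Example 2, where reward is independent of length.*

## 1 Introduction

GRPO (Shao et al. 2024) divides the gradient of each response by its length. Dr. GRPO (Liu et al. 2025) drops this division and obtains an unbiased policy gradient. Ding et al. (2026) observed that long responses then contribute larger gradients, and proved that no weight depending on length alone avoids both problems.

Ding et al. also suggest that these larger contributions make responses grow, but they leave the mechanism open. The suggestion raises a difficulty. Dr. GRPO is unbiased, so its mean has no preference over lengths beyond what the reward implies. Why should P2 matter?

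The reason is that training passes the estimator through a nonlinear optimizer. On an easy prompt, the rare wrong response carries most of the squared advantage in its group. When that response is long, it enlarges the optimizer's normalizer and so weakens its own penalty. Long correct responses weaken their own reward too, but by less, because their advantages are small. The difference is a net push toward length.

> **Main Result (Informal).** Under a normalizing optimizer, P2 is exactly the condition on the length weight that removes the force on a reward-irrelevant length. When P2 fails, the direction of the force reverses at 50% accuracy. The force can also be removed without giving up P1, and we determine the least variance this costs.

We make four contributions.

- We find the direction of the force for a class of optimizers that includes Adam (Theorem 7).
- We show that the absence of the force characterizes P2, and that no length weight is unbiased after the optimizer acts (Theorem 8).
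- We construct an unbiased, force-free rule and prove a matching variance lower bound (Theorem 9).
- We compute the implied length bonus and the resulting growth of length (Section 4).

## 2 Preliminaries

**Group estimators.** Fix a prompt and a policy $\pi_\theta$ with $\theta\in\mathbb R^d$. A response has length $L$, reward $R\in\{0,1\}$ and score $S=\nabla_\theta\log\pi_\theta$. The accuracy is $J=\mathbb ER\in(0,1)$. A batch has $n$ independent groups of $G\ge2$ independent responses, and $N=nG$. The advantage $A_i$ is $R_i$ minus the mean reward of its group. Measuring lengths in a unit $\mu$, we write

$$\hat g=\sum_{i=1}^N A_i\,f(L_i/\mu)\,S_i,$$

where $f$ is positive and continuous on $(0,\infty)$. The weights $f_\alpha(x)=x^{\alpha-1}$ give GRPO at $\alpha=0$ and Dr. GRPO at $\alpha=1$.

A *length-blind rule* replaces each group's advantages by a bounded vector $w\in\mathbb R^G$, computed from that group's rewards and independent randomness.

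**Optimizers.** An optimizer is an odd map $U(g_1,\dots,g_T)$ from the last $T$ batch gradients to an ascent step, with $g_T$ the newest. Let $\mathrm{clip}_c(g)=g\min(1,c/\|g\|)$. Take coefficients $a_t\ge0$ with $a_T>0$, and $b_t>0$. We consider four families.

- **(O1) Clipped SGD with momentum:** $\sum_t a_t\,\mathrm{clip}_c(g_t)$.
- **(O2) Adam** (Kingma and Ba 2015): $\sum_t a_tg_t\big/\big((\sum_t b_tg_t^2)^{1/2}+\epsilon\big)$ in each coordinate, with $\epsilon>0$. This includes step $T$ of bias-corrected Adam.
- **(O3) Adam applied to clipped gradients.**
- **(O4) Normalized steepest ascent:** $\nabla\Phi(\sum_t a_tg_t)$ for a norm $\Phi$, set to zero where $\Phi$ is not differentiable. The Euclidean, $\ell_1$ and nuclear norms give normalized SGD, signSGD, and Muon (Jordan et al. 2024) with exact orthogonalization.

Except in Corollary 12, we draw the $T$ batches independently at one parameter value, as in the Adam vector field of Dereich and Jentzen (2024).

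## 3 Main Result: The Length Force

**Notation and setup.** Split the score as $S=m_\mu+\xi$, where

$$m_\mu=\mathbb E[S\mid L,R]=\nabla_\theta\log P_\theta(L,R).$$

The signal $m_\mu$ records how $\theta$ controls length and reward. The remainder $\xi$ is noise from the content of the response.

**Assumption 1 (Long responses).** A *model* is a family of policies indexed by $\mu\to\infty$, with common $J$ and $\nabla J$ at the parameter under study. There are scales $\sigma\to\infty$, a continuous function $\Gamma>0$ and a matrix $F\succ0$ such that

$$(L/\mu,\;R,\;m_\mu,\;\xi/\sigma)\ \Rightarrow\ (X,\;R,\;m(X,R),\;\Gamma(X)Z).$$

Here $X>0$, and $Z\sim\mathcal N(0,F)$ is independent of $(X,R)$. The variables

$$\big(1+f(L/\mu)+1/\Gamma(L/\mu)\big)\big(1+\|m_\mu\|\big)$$

are uniformly integrable.

We call the model *Gaussian* if, for every $\mu$, the law of $\xi/\sigma$ given $(L,R)$ is exactly $\mathcal N(0,\Gamma(L/\mu)^2F)$. The optimizer receives $\hat g/\sigma$, so $c$ and $\epsilon$ are measured in units of the gradient noise.

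The function $\Gamma$ is the limiting form of the length profile of Ding et al. In this limit, their property P2 says that

$$q(x):=f(x)^2\,\Gamma(x)^2\quad\text{is constant.}$$

Their property P1 holds when $f$ is constant.

We say that *length is irrelevant* if $X$ and $R$ are independent and

$$m(X,R)=\frac{R-J}{J(1-J)}\nabla J+s(X)\nabla\lambda,\qquad \mathbb Es(X)=0,\quad\nabla\lambda\ne0. \tag{1}$$

This is the form the signal takes when reward is independent of length and a scalar $\lambda(\theta)$ controls the length distribution.

**Example 2 (Independent tokens).** At each position, the policy emits a token from a smooth distribution $p_\theta$ with Fisher matrix $F$. Independently, it ends a reasoning stage with probability $r/\bar L$, where $\bar L=\mu e^{\lambda(\theta)}$. After $r\ge2$ stages it gives an answer, which is correct with probability $J(\theta)$. All three components share the parameter $\theta$.

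The length is negative binomial with mean $\bar L$. At $\lambda=0$, its score in $\lambda$ is $r(L/\mu-1)/(1-r/\mu)$. The noise $\xi$ is a sum of $L$ independent token scores. The central limit theorem gives the convergence in Assumption 1, and (1), with

$$\sigma=\sqrt\mu,\qquad\Gamma(x)=\sqrt x,\qquad s(x)=r(x-1),$$

where $X$ is gamma distributed with shape $r$ and mean one.

The positive moments of $L/\mu$ are bounded. So is its moment of order $-3/2$, because $P(L=\ell)\le(r/\mu)^r\ell^{r-1}$. This gives uniform integrability for every $f_\alpha$ with $0\le\alpha\le1$. The model is Gaussian if $p_\theta=\mathcal N(\theta,I)$.

**Example 3 (Finitely many lengths).** Any $\Gamma$, any $F$, any finitely supported law $P$ of $(X,R)$ and any centered $m$ arise from a Gaussian model at $\theta=0$. First choose $(x,R)$ with probability proportional to $P(x,R)e^{\langle\theta,m(x,R)\rangle}$. Then emit $L=\lceil\mu x\rceil$ tokens from $\mathcal N\big(\theta\,\Gamma(L/\mu)/\sqrt{L/\mu},\,F^{-1}\big)$.

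**Definition 4 (Compressive optimizer).** Let $Z_1,\dots,Z_T$ be independent copies of $Z$. For noise levels $Q_t\ge0$, put $Y=(\sqrt{Q_t}Z_t)_{t\le T}$. When $Q_t>0$, the *gain* of batch $t$ is

$$M_t(Q_1,\dots,Q_T)=\frac{\partial}{\partial z_t}\mathbb E\,U(Y+z)\Big|_{z=0}=Q_t^{-1/2}\,\mathbb E[U(Y)Z_t^\top]F^{-1}. \tag{2}$$

The second equality is Stein's identity, obtained by differentiating the Gaussian density. We call $U$ *compressive* if each $M_t$ is symmetric, positive semidefinite and nonincreasing in $Q_t$, and $M_T$ is strictly decreasing in $Q_T$. Matrices are compared in the Loewner order.

Plain SGD has constant gain, so it is not compressive.

**Lemma 5.** *The optimizers (O1), (O2) and (O4) are compressive for every $F$. The optimizer (O3) is compressive for diagonal $F$.*

*Proof.* Put $\gamma_t=\min\big(1,c/(\sqrt{Q_t}\|Z_t\|)\big)$.

For (O1), equation (2) gives $M_t=a_t\mathbb E[\gamma_tZ_tZ_t^\top]F^{-1}$. In an eigenbasis of $F$, this matrix is diagonal by sign symmetry. When $a_t>0$, its diagonal entries are positive and strictly decreasing in $Q_t$.

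For (O3), put $D_j=(\sum_t b_t\gamma_t^2Q_tZ_{tj}^2)^{1/2}+\epsilon$. Changing the sign of a single $Z_{tj}$ changes none of the $\gamma$'s or $D$'s. Hence $M_t$ is diagonal, with entries

$$(M_t)_{jj}=a_t\,\mathbb E[\gamma_tZ_{tj}^2/D_j]\,/\,F_{jj}.$$

As $Q_t$ grows, $\gamma_t$ does not increase and $\gamma_t^2Q_t$ does not decrease. At least one of them changes strictly, which proves the claim.

For (O2), each output coordinate depends only on the same input coordinate. We may therefore replace $F$ by its diagonal and use the preceding calculation with $c=\infty$.

For (O4), scale invariance gives $M_t=a_t(\sum_l a_l^2Q_l)^{-1/2}H$ when $a_t>0$, and $M_t=0$ otherwise. Here $H$ is the Hessian of $z\mapsto\mathbb E\Phi(Z+z)$ at zero. Given $v\ne0$, write $Z=Z'+\zeta v$, with $\zeta$ a nondegenerate scalar Gaussian independent of $Z'$. The function $\tau\mapsto\Phi(Z'+\tau v)$ is convex and not affine, so its Gaussian smoothing has positive second derivative. Thus $v^\top Hv>0$. ∎

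From now on, $U$ is compressive and one of two conditions holds:

- **(L)** $U$ is Lipschitz and, for all noise levels, is almost surely $C^1$ near $Y$. This covers (O1)–(O3), including with discrete tokens.
- **(B)** $U$ is bounded and the model is Gaussian. This covers (O4).

Write the $t$-th batch gradient as $\hat g_t=y_t+z_t$, where $y_t$ collects the terms in $\xi$ and $z_t$ collects the terms in $m_\mu$. Let $\hat{\mathbf g}$ and $\mathbf y$ denote the corresponding $T$-tuples. The *noise-only step* is $\mathbb EU(\mathbf y/\sigma)$. Since $U$ is odd, this step is zero whenever $\xi$ is symmetric given $(L,R)$, and in particular in Gaussian models.

**Lemma 6 (Effective step).** *Let $Q=\sum_{i\le N}A_i^2q(X_i)$. Let $M(\nu)$ be the sum over $t$ of the expectation of $M_t$, with $\nu$ in argument $t$ and independent copies of $Q$ in the other arguments. Then $M$ is positive definite and strictly decreasing, and*

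$$\sigma\,\mathbb E\big[U(\hat{\mathbf g}/\sigma)-U(\mathbf y/\sigma)\big]\ \longrightarrow\ V:=\mathbb E\Big[M(Q)\sum_{i\le N}A_if(X_i)\,m(X_i,R_i)\Big]. \tag{3}$$

*The integrand is read as zero when $Q=0$. The same holds with any length-blind rule in place of $A$.*

*Proof.* The properties of $M$ follow from Definition 4. By Skorokhod representation, assume that the convergence in Assumption 1 is almost sure for every response. The rewards are then eventually constant, and so are the advantages. A batch with zero noise level has $z_t=0$.

Under (L), the difference quotient in (3) converges almost surely to $\sum_t\partial_tU(Y)z_t^\infty$, where $z_t^\infty=\lim z_t$ and $Y=\lim\mathbf y/\sigma$. It is bounded by a constant times $\sum_t\|z_t\|$, which is uniformly integrable. Given the limiting lengths and advantages, $Y$ has the law in Definition 4. The limiting expectation is therefore $\sum_t\mathbb E[M_tz_t^\infty]$.

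Under (B), first integrate out the Gaussian noise. The resulting function of the shift is smooth in the blocks with $Q_t>0$. Its derivative in block $t$ is $O(Q_t^{-1/2})$ uniformly in the shift, and is continuous in the shift and in the positive noise levels. Moreover,

$$\|z_t\|/\sqrt{Q_t}\le\sum_i\|m_{\mu,i}\|/\Gamma(L_i/\mu),$$

which is uniformly integrable. We obtain the same limit.

The batches are independent and identically distributed, so $\sum_t\mathbb E[M_tz_t^\infty]=V$. The same bounds show that the term of each response in (3) is integrable. ∎

**Theorem 7 (Direction of the length force).** *If length is irrelevant, then*

$$V=B\,\nabla J+C\,\nabla\lambda,$$

*where $B\succ0$ and $C$ is symmetric. We call $C\nabla\lambda$ the length force. The following statements hold for every $n$ and $T$.*

*(a) $C=0$ if $G=2$, if $J=1/2$, or if $q$ is constant on the support of $X$.*

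*(b) Let $G\ge3$, $J\ne1/2$, and let $X$ be nonconstant. Suppose that $h=fs$ is strictly increasing on the support of $X$. Then $(2J-1)C\succ0$ if $q$ is strictly increasing there, and $(2J-1)C\prec0$ if $q$ is strictly decreasing there.*

*(c) In Example 2, with $G\ge3$ and $0\le\alpha\le1$, the matrix $C$ is positive definite, zero or negative definite according to the sign of $(2\alpha-1)(2J-1)$.*

*Proof.* Substituting (1) into (3) gives

$$B=\frac{\mathbb E\big[M(Q)\sum_iA_i(R_i-J)f(X_i)\big]}{J(1-J)},\qquad C=\mathbb E\Big[M(Q)\sum_iA_ih(X_i)\Big].$$

Each $A_i(R_i-J)$ is nonnegative, and is positive in a group containing both rewards. Thus $B\succ0$.

**Step 1: Match complementary groups.** Let $K$ count the correct responses in the first group, and put

$$C_K=\mathbb E\Big[M(Q)\sum_{i\le G}A_ih(X_i)\,\Big|\,K\Big].$$

Complementing this group's rewards negates its advantages and preserves $Q$. Hence $C_{G-K}=-C_K$. Since also $C_0=0$,

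$$C=n\sum_{1\le K<G/2}\binom GK\big(J(1-J)\big)^K\Big[(1-J)^{G-2K}-J^{G-2K}\Big]C_K. \tag{4}$$

The sum is empty when $G=2$. Every bracket has the sign of $1-2J$.

**Step 2: Exchange two lengths.** Fix $1\le K<G/2$. Correct responses have advantage $A_+=1-K/G$, and wrong ones have advantage $-A_-=-K/G$. Thus

$$A_+>A_-,\qquad KA_+=(G-K)A_-=K(G-K)/G.$$

Let $X$ and $X'$ be the lengths of one correct and one wrong response. Then

$$Q=A_+^2q(X)+A_-^2q(X')+W,$$

where $W$ is independent of $(X,X')$. Exchangeability within each reward class gives

$$C_K=\frac{K(G-K)}G\,\mathbb E\big[(h(X)-h(X'))M(Q)\big].$$

Let $Q'$ be $Q$ with $X$ and $X'$ exchanged. These two lengths are independent and identically distributed, so

$$C_K=\frac{K(G-K)}{2G}\,\mathbb E\big[(h(X)-h(X'))\,(M(Q)-M(Q'))\big]. \tag{5}$$

**Step 3: Determine the sign.** We have

$$Q-Q'=(A_+^2-A_-^2)\,(q(X)-q(X')).$$

If $q$ is constant, (5) vanishes. If $h$ and $q$ both increase strictly, the integrand in (5) is negative definite whenever $X\ne X'$, because $M$ decreases strictly. If $q$ decreases strictly instead, that integrand is positive definite. Equation (4) now gives (a) and (b).

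For (c), we have $q(x)=x^{2\alpha-1}$ and $h(x)=r(x^\alpha-x^{\alpha-1})$. The latter is strictly increasing for every $\alpha\in[0,1]$. ∎

**Illustrative example.** Use Dr. GRPO and signSGD with one group of three responses, of which only the first is wrong. Let $\Gamma(x)=\sqrt x$, and let the lengths be $1$ or $4$ with equal probability, with $s=-1$ or $+1$ respectively. The raw length signal is proportional to $-2s_1+s_2+s_3$, which has mean zero. After the optimizer, its mean is a positive multiple of

$$\mathbb E\,\frac{-2s_1+s_2+s_3}{\sqrt{4X_1+X_2+X_3}}=\frac12\Big(\frac13+\frac1{\sqrt{12}}-\frac1{\sqrt{18}}-\frac1{\sqrt{21}}\Big)\approx0.084.$$

**Theorem 8 (Characterization of P2).** *Fix $G\ge3$, $J\ne1/2$, $n$, $\Gamma$, $F$ and the optimizer.*

*(a) The length force vanishes in every model with irrelevant length if and only if $f$ satisfies P2.*

*(b) If $\Gamma$ is not constant, then for every $f$ there is a Gaussian model with $\nabla J=0$ and $V\ne0$.*

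*Proof.* Sufficiency in (a) is Theorem 7(a). Conversely, suppose $q(x_1)\ne q(x_2)$ with $x_1<x_2$. Use Example 3 with these two lengths equally likely and independent of $R$. Take $s(x_1)=-1$, $s(x_2)=1$ and $m=s(X)u$ for some $u\ne0$. On this support, $h$ is strictly increasing and $q$ is strictly monotone. Theorem 7(b) gives $V=Cu\ne0$, while $\nabla J=\mathbb E[Rm]=0$. This proves (a), and proves (b) when P2 fails.

If P2 holds and $\Gamma$ is not constant, choose two lengths with $f(x_1)\ne f(x_2)$. Use the same construction with $m=R\,s(X)u$. Again $\nabla J=0$. Now $Q$ depends only on the rewards, so

$$V=\tfrac12\big(f(x_2)-f(x_1)\big)\,\mathbb E\Big[M(Q)\sum_iA_iR_i\Big]u.$$

The matrix is positive definite, so $V\ne0$. ∎

Ding et al. showed that a length weight must give up one of P1 and P2. Part (b) shows that, for the step actually taken, giving up P2 does not secure unbiasedness either.

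The length force can nevertheless be removed while keeping P1, by changing the advantages. In a group with $K$ correct responses, let $k=\min(K,G-K)$. The **paired rule** keeps $k$ correct and $k$ wrong responses, chosen uniformly within each class. It uses $f=1$ and

$$w_i=\begin{cases}(2R_i-1)(G-k)/G&\text{if response } i\text{ is kept},\\0&\text{otherwise.}\end{cases}$$

Call a rule *unbiased* if $\mathbb E\sum_{i\le G}w_iS_i=(G-1)\nabla J$ for every policy, as holds for Dr. GRPO. When length is irrelevant, the limiting noise covariance of a group is $\mathbb E\|w\|^2\,\mathbb E[\Gamma(X)^2]F$. So $\|w\|^2$ measures the variance of a rule.

**Theorem 9 (Exact cost of removing the force).** *Let $f=1$.*

*(a) The paired rule is unbiased. Whenever length is irrelevant, it has $B\succ0$ and $C=0$. If $(L,\xi)$ is independent of $R$, as in Example 2, its noise-only step is also zero.*

*(b) Suppose an unbiased length-blind rule has $C=0$ under (O1) for all thresholds $c$, all $J$, and all two-length models with irrelevant length. It suffices to assume this for $d=n=T=1$, $F=1$ and $\Gamma(x)=\sqrt x$. Then, for every $K$,*

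$$\mathbb E\big[\|w\|^2\mid K\big]\ \ge\ \frac{2k(G-k)^2}{G^2}\ =\ 2\Big(1-\frac kG\Big)\sum_{i\le G}A_i^2 .$$

*The paired rule attains equality for every $K$.*

*Proof.* For (a), a minority response has $|w_i|=(G-k)/G=|A_i|$. A majority response is kept with probability $k/(G-k)$, so its expected absolute weight is $k/G=|A_i|$. The conditional mean of $w$ given the responses is therefore $A$, which proves unbiasedness.

We have $B\succ0$ as before, because $w_i(R_i-J)\ge0$. Now condition on the rewards and weights. In every group, exchange the lengths of the $k$ positively weighted responses with those of the $k$ negatively weighted ones. This preserves the joint law and $Q$, and negates $\sum_iw_is(X_i)$. Hence $C=0$. If $(L,\xi)$ is independent of $R$, exchanging these pairs in the same way shows that $\mathbf y$ is symmetric. The noise-only step then vanishes because $U$ is odd.

For (b), write $\mathbb E_K$ for expectation given $K$, and normalize $a_1=1$.

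**Step 1: The weights must be symmetric.** The gain is $M_c(\nu)=P(\sqrt\nu\,|Z|\le c)$. Since $n=T=1$, the conditional forces $C_K$ do not depend on $J$. The Bernstein polynomials $\binom GKJ^K(1-J)^{G-K}$ are linearly independent, so every $C_K$ is zero.

Fix $\tau>0$. Let $X=1+\tau$ with probability $\delta$ and $X=1$ otherwise, with $s=1/\delta$ and $s=-1/(1-\delta)$ respectively. Multiplying a function by $s(X_i)$ and averaging over $X_i$ takes the difference of its two values. Letting $\delta\to0$ in $C_K=0$ therefore gives

$$\mathbb E_K\sum_iw_i\big[M_c(\|w\|^2+\tau w_i^2)-M_c(\|w\|^2)\big]=0.$$

For each integer $p\ge1$,

$$\int_0^\infty2p\,c^{2p-1}(1-M_c(\nu))\,dc=\nu^p\,\mathbb EZ^{2p}.$$

Integrating over the threshold thus yields

$$\mathbb E_K\sum_iw_i\big[(\|w\|^2+\tau w_i^2)^p-\|w\|^{2p}\big]=0\qquad\text{for all }\tau>0.$$

The coefficient of $\tau^p$ gives $\mathbb E_K\sum_iw_i^{2p+1}=0$.

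Let $I$ be a uniform index. The measure $x^2P(w_I\in dx\mid K)$ has compact support and vanishing odd moments, so it is symmetric. Hence $w_I$ is symmetric given $K$. In particular,

$$\mathbb E_K\sum_iw_i=0,\qquad \mathbb E_K\sum_i(w_i)_+^2=\mathbb E_K\sum_i(w_i)_-^2=\tfrac12\mathbb E_K\|w\|^2. \tag{6}$$

**Step 2: Unbiasedness fixes the signal.** Put $e_K=\mathbb E_K\sum_iw_iR_i$. Apply unbiasedness to a one-token policy, whose score is $(R-J)\nabla J/(J(1-J))$. By (6),

$$\sum_K\binom GKJ^K(1-J)^{G-K}e_K=(G-1)J(1-J)\qquad\text{for all }J.$$

By linear independence, the only solution is $e_K=K(G-K)/G$.

**Step 3: Bound the variance.** The case $k=0$ is trivial. If $1\le K=k\le G/2$, then Cauchy–Schwarz and (6) give

$$\frac{k(G-k)}G\le\mathbb E_K\sum_{i:R_i=1}(w_i)_+\le\Big(\frac k2\,\mathbb E_K\|w\|^2\Big)^{1/2}.$$

If $K>G/2$, use $e_K=-\mathbb E_K\sum_iw_i(1-R_i)$ and the negative parts instead. Squaring proves the bound. The paired rule has $2k$ nonzero weights, each of size $(G-k)/G$, so it attains equality. ∎

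**Scope of the theorems.** Theorem 7 is unchanged if advantages are divided by the group standard deviation, since that factor is the same for $K$ and $G-K$. It also applies when groups draw their prompts independently from a finite set with common $\sigma$ and $F$. Other groups enter its proof only through $W$, so each prompt contributes its own force, with its own sign.

With asymmetric token scores, the full expected step also contains the noise-only step, which can be of the same order as $V/\sigma$. In Example 2, that term does not depend on $\nabla J$ or $\nabla\lambda$. It therefore cannot cancel a nonzero force for both $\nabla\lambda$ and $-\nabla\lambda$.

**Remark 10 (Length as skewness).** The link between length and noise asymmetry also exists at finite lengths. Suppose $L$ is bounded, and one coordinate of each token score has conditional variance $v$ and conditional third moment zero. For the partial sums $S_\ell$ of that coordinate, $S_\ell^3-3v\ell S_\ell$ is a martingale, as in Chow, Robbins and Teicher (1965). For any stopping rule, it follows that

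$$\mathbb ES^3=3v\,\mathbb E[LS]=3v\,\partial_\theta\mathbb EL.$$

In this setting, a parameter that affects mean length necessarily has a skewed score.

## 4 Corollaries and Analysis

### 4.1 The Implied Length Bonus

**Corollary 11.** *Use Dr. GRPO in the Gaussian version of Example 2, with $G\ge3$ and an optimizer (O4) with $T=1$. There are scalars $\beta>0$ and $\kappa$, independent of the norm $\Phi$, such that*

$$V=\beta H\big(\nabla J+\kappa\,\nabla\log\bar L\big).$$

*(a) For fixed $J$ and $G$, as $n\to\infty$,*

$$N\kappa\ \longrightarrow\ \frac{(G-2)(2J-1)}{2(G-1)}.$$

*(b) For fixed $n$, we have $\kappa\sim\omega_G(1-J)$ as $J\to1$ and $\kappa\sim-\omega_GJ$ as $J\to0$. The constant $\omega_G>0$ does not depend on $n$, and $\omega_G\to1/2$ as $G\to\infty$.*

*Proof.* Here $M(\nu)=H/\sqrt\nu$. Since advantages sum to zero,

$$\beta=\frac{\mathbb E\big[Q^{-1/2}\sum_iA_iR_i\big]}{J(1-J)},\qquad\beta\kappa=\mathbb E\Big[Q^{-1/2}\sum_iA_is(X_i)\Big].$$

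For (a), let $\tilde Q$ be one group's contribution to $Q$, and let $\Psi$ be its contribution to either sum. Put $\phi(\tau)=\mathbb Ee^{-\tau\tilde Q}$. Then

$$n\,\mathbb E[\Psi Q^{-1/2}]=\frac n{\sqrt\pi}\int_0^\infty\tau^{-1/2}\,\mathbb E[\Psi e^{-\tau\tilde Q}]\,\phi(\tau)^{n-1}d\tau.$$

The range $\tau>1$ contributes an exponentially small amount, because $\mathbb E[|\Psi|/\sqrt{\tilde Q}]<\infty$. For $\tau\le1$, Jensen's inequality gives $\phi(\tau)\le\phi(1)^\tau$. Rescale $\tau$ by $n$ and apply dominated convergence. The expression equals

$$\sqrt n\,\Big(\frac{\mathbb E\Psi}{(\mathbb E\tilde Q)^{1/2}}+o(1)\Big)\ \text{ in general,}\qquad-\frac1{2\sqrt n}\Big(\frac{\mathbb E[\Psi\tilde Q]}{(\mathbb E\tilde Q)^{3/2}}+o(1)\Big)\ \text{ if }\mathbb E\Psi=0.$$

For the reward sum, $\mathbb E\Psi=\mathbb E\tilde Q=(G-1)J(1-J)$. For the length sum, $\mathbb E\Psi=0$. Since $\mathbb Es(X)=0$ and $\mathbb E[Xs(X)]=1$, this sum also satisfies

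$$\mathbb E[\Psi\tilde Q]=\mathbb E\sum_{i\le G}A_i^3=\frac{(G-1)(G-2)}G\,J(1-J)(1-2J).$$

Taking the ratio proves (a).

For (b), a batch has exactly one failure with probability $N(1-J)+O((1-J)^2)$, and more than one with probability $O((1-J)^2)$. Conditioning on a single failure gives

$$\omega_G=\frac{\mathbb E[(s(X_2)-s(X_1))D^{-1/2}]}{\mathbb E[D^{-1/2}]},\qquad D=X_1+\frac{X_2+\dots+X_G}{(G-1)^2}.$$

This is positive by the exchange used in (5). As $G\to\infty$, we have $D\to X_1$ and $D\ge X_1$. Dominated convergence gives

$$\omega_G\ \to\ r\Big(1-\frac{\mathbb EX^{1/2}}{\mathbb EX^{-1/2}}\Big)=r\Big(1-\frac{r-1/2}r\Big)=\frac12.$$

Complementing all rewards gives the statement for $J\to0$. ∎

When failures are rare enough that most batches contain none, the step is to leading order a preconditioned descent step on

$$(1-J)\,/\,\bar L^{\,\omega_G}.$$

For large groups in this regime, Dr. GRPO treats quadrupling the mean length as about equal in value to halving the error rate.

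### 4.2 Growth of Length During Training

**Corollary 12.** *Use the Gaussian version of Example 2 with constant $J$, weight $f_\alpha$ for $\alpha\in[0,1]$, and $\lambda(\theta)=\langle u,\theta\rangle$. Run $\theta_{j+1}=\theta_j+\eta\nabla\Phi(\hat g_j)$ from $\theta_0=0$, with fresh on-policy batches. Put $v=u^\top Cu$. If $\mu\to\infty$ and $\eta\sqrt\mu\to0$, then for every $\tau\ge0$ with $1+v\tau/2>0$,*

$$\bar L\big(\theta_{\lfloor\tau\sqrt\mu/\eta\rfloor}\big)\big/\mu\ \longrightarrow\ (1+v\tau/2)^2\quad\text{in probability.}$$

*Proof.* The optimizer is scale-invariant and $f_\alpha$ is homogeneous. The law of the step therefore depends on $\theta$ and $\mu$ only through $\bar L$. Applying Lemma 6 with $\bar L$ as the length unit gives

$$\mathbb E[\lambda_{j+1}-\lambda_j\mid\theta_j]=\frac\eta{\sqrt\mu}\,e^{-\lambda_j/2}\,(v+o(1)),$$

uniformly for bounded $\lambda_j$. The increments are $O(\eta)$, so the martingale part over the stated horizon has variance $O(\eta\sqrt\mu)\to0$.

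The equation $\dot\lambda=ve^{-\lambda/2}$ with $\lambda(0)=0$ has solution $2\log(1+v\tau/2)$. Stop the process when it leaves a bounded neighborhood of this solution's range. Doob's and Grönwall's inequalities give uniform convergence in probability up to that time. The probability of stopping before the horizon therefore tends to zero. ∎

On an easy prompt with $G\ge3$, the mean length under Dr. GRPO thus grows quadratically on this time scale, although $\mathbb E\hat g=0$ at every parameter value.

### 4.3 Separate Lengths for Correct and Wrong Responses

Liu et al. designed Dr. GRPO to remove a preference for short correct responses and long wrong ones. A compressive optimizer restores that preference.

**Corollary 13.** *Let $f=1$, let $\Gamma$ be strictly increasing, and let $X$ be nonconstant and independent of $R$. Suppose*

$$m=s(X)\big(Ru_++(1-R)u_-\big),$$

*where $s$ is centered and strictly increasing and $u_+,u_-$ are not both zero. Then $\nabla J=0$. For every $G\ge2$ and every $J$,*

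$$V=-C_+u_++C_-u_-\qquad\text{with }C_+,C_-\succ0.$$

*Proof.* We have $\nabla J=\mathbb E[Rm]=0$. In the $i$-th term of (3), condition on everything except $X_i$, and suppose $A_i\ne0$. Then $M(Q)=\tilde M(X_i)$ for a strictly decreasing function $\tilde M$. With $X'$ an independent copy of $X$,

$$\mathbb E[s(X)\tilde M(X)]=\tfrac12\mathbb E\big[(s(X)-s(X'))(\tilde M(X)-\tilde M(X'))\big]\prec0.$$

The nonzero advantages are positive for correct responses and negative for wrong ones. Summing over $i$ proves the claim. ∎

This proof also applies to the paired rule. Pairing makes the two effects cancel on a shared length parameter, but it does not remove them individually.

## 5 Discussion

**When is the force large?** Corollary 11 gives two regimes. When a batch contains many informative groups, the length bonus is of order $1/N$. When informative groups are rare, the exchange rate between log length and log error does not decrease with batch size. Clipping contributes only to the extent that its threshold is reached.

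**Choosing a remedy.** With independent tokens, $\alpha=1/2$ removes the force and loses P1. The paired rule keeps P1 and needs backward passes for only $2k$ responses per group. One can also make the normalizer independent of the gradient it scales, which is the idea behind AdaShift (Zhou et al. 2019).

**Relationship to earlier work.** Ding et al. (2026) introduced P1, P2 and the profile $\Gamma$. He et al. (2025) argued, and observed empirically, that gradient variance grows linearly with length, as in Example 2. Schwab (2026) gives ascent conditions for length-normalized updates with a preconditioner independent of the batch. These analyses concern the estimator or a linear image of it, for which the force in Theorem 7 is zero.

It is known that nonlinear optimizers can be biased by asymmetric noise. See Chen, Wu and Hong (2020) for clipping, and the Adam symmetry theorem of Dereich et al. (2025) for quadratic problems with two-point data. The new results here are the identification of this bias as a force on length, its sign at every batch size, its equivalence with the failure of P2, and the exact cost of removing it. Within language-model training, Fontana et al. (2026) study reward scaling and momentum overshoot under AdamW. Decugis et al. (2026) study a drift on unsampled tokens whose direction is set by the net advantage. Our force arises with advantages that sum to zero in every group.

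Selecting a reward-balanced subset of rollouts appears in Xu et al. (2025) and Xiong et al. (2025). Zhang (2026) shows that such downsampling can change the implied objective. The paired rule chooses the subset size and scale so that the objective is preserved. The Bernstein-polynomial step in Theorem 9 follows Davis and Recht (2025), and the exchange argument is that of Chebyshev's association inequality.

**Limitations.** The limit fixes the parameter dimension and assumes that the shape of the noise covariance does not depend on length or reward. For the discontinuous optimizers (O4), we require exactly Gaussian noise. For Adam, we determine the expected step at a fixed parameter and do not prove a trajectory limit. The bounds of Dereich et al. suggest that a long second-moment memory makes Adam's force considerably smaller than the one in Corollary 11. We have not measured the force in language models.

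## 6 Conclusion

Length invariance affects training because common optimizers discount noisy batches. In the long-response limit, it is exactly the condition under which a length weight exerts no force on a reward-irrelevant length. With independent tokens, GRPO and Dr. GRPO violate it in opposite directions, and both forces reverse at 50% accuracy. Pairing correct and wrong responses removes the force, keeps the estimator unbiased, and has the least variance among length-blind rules that do both.
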